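\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\supp}{\mathit{sp}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\lc}{\operatorname{lc}}
\newcommand{\PP}{\mathbf{PP}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\NPPP}{\mathbf{NP}^{\mathbf{PP}}}
\newcommand{\shP}{\#\mathbf{P}}

\title{The Complexity of Ranking Robust Itemsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robustness of an itemset is the probability that it keeps a property when the transactions are subsampled. Tatti, Moerchen, and Calders derived from robustness a parameter-free order, and gave a simple rule that evaluates it for free and totally shattered itemsets. For non-derivable itemsets their method takes time proportional to the number of transactions, and for closed itemsets they resort to an estimate. We determine the complexity of both cases.

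Given their contingency tables in binary, two non-derivable itemsets can be compared exactly in deterministic polynomial time, hence in time polylogarithmic in the number of transactions. This follows from a general result: the lowest term of a sum of a fixed number of products of binomials $1-x^s$ can be computed in polynomial time, with arbitrarily many factors and all exponents in binary. The running time is a polynomial of high degree.

For closed itemsets, comparing two itemsets is $\PP$-complete, and deciding whether some itemset of nonzero support outranks a given one is $\NPPP$-complete. Both statements hold for the parameter-free order and for every fixed rational sampling rate strictly between $0$ and $1$. In particular, they hold for the stability of formal concepts.
\end{abstract}

\noindent\textbf{Keywords:} robust itemsets, top-$k$ mining, non-derivable itemsets, closed itemsets, concept stability, identity testing

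\section{Introduction}\label{sec:intro}

Since the first work on market basket data~\cite{ais}, itemset mining has produced far more patterns than an analyst can read. A common remedy is to rank the patterns and to report only the best few. This helps only if the ranking can be computed.

Tatti, Moerchen, and Calders~\cite{tmc} rank itemsets by \emph{robustness}. Each transaction of a dataset $D$ is kept with probability $\alpha$, and we ask how likely an itemset is to be free, totally shattered, non-derivable, or closed in the sample. When $\alpha$ is close enough to $1$, the ranking stops changing. This defines an order with no parameters.

Robustness is a polynomial in $x=1-\alpha$, so two itemsets are ordered by the lowest nonzero term of the difference of two polynomials. The difficulty is that many terms may cancel. For free and totally shattered itemsets each polynomial is a single product of binomials, and it is enough to compare two sorted lists of supports~\cite{tmc}. For non-derivable itemsets the difference is a sum of six such products. The known method expands it into $|D|+1$ coefficients, which is exponential in the number of digits of the supports. For closed itemsets the polynomial is an exponentially long sum, and only an estimate has been available in practice. In this paper we settle both cases.

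Our first result is algebraic. For every fixed $p$, the lowest term of
\[
  \sum_{i=1}^{p} g_i(x)\prod_{j=1}^{m}(1-x^{s_j})^{e_{ij}}
\]
can be found in deterministic polynomial time (Theorem~\ref{thm:lowest}). Here the $g_i$ are sparse polynomials, $m$ is unbounded, and all numbers are written in binary. The expansion may have exponentially many terms, and the algorithm does not visit those that cancel.

It follows that two non-derivable itemsets can be compared in time polynomial in the length of their contingency tables (Theorem~\ref{thm:ndi}). Given access to supports, the top $k$ itemsets over $K$ items can be listed in time polynomial in $k$, $K$, and $\log|D|$. The same comparison bound holds for every Boolean combination of freeness, total shattering, and non-derivability. The polynomials have high degree, so this classifies the problem and is not a speed-up for data that fit in memory.

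Our second result concerns closed itemsets in an explicitly given dataset. Comparing two of them is $\PP$-complete, and deciding whether some itemset of nonzero support outranks a given one is $\NPPP$-complete (Theorem~\ref{thm:closed}). Thus, unless $\mathbf{P}^{\PP}=\NPPP$, the best closed itemset cannot be found in polynomial time even if exact robustness values are supplied for free. For the parameter-free order it is just as hard to return any one of the best $2^{c|D|}$ itemsets, for an absolute constant $c>0$. Table~\ref{tab:summary} summarizes the results.

\begin{table}[ht]
\centering
\caption{Complexity of the parameter-free order. For the first three predicates, ``polynomial'' means polynomial in the length of the supports in binary, and for top-$k$ also in $k$ and $K$. The last entry refers to the decision problem in Theorem~\ref{thm:closed}(b).}
\label{tab:summary}
\medskip
\begin{tabular}{lll}
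\toprule
predicate & comparing two itemsets & finding the best itemsets\\
\midrule
free & polynomial~\cite{tmc} & polynomial\\
totally shattered & polynomial~\cite{tmc} & polynomial\\
non-derivable & polynomial (Theorem~\ref{thm:ndi}) & polynomial (Corollary~\ref{cor:topk})\\
closed & $\PP$-complete (Theorem~\ref{thm:closed}) & $\NPPP$-complete (Theorem~\ref{thm:closed})\\
\bottomrule
\end{tabular}
\end{table}

We review earlier work in Section~\ref{sec:related} and fix notation in Section~\ref{sec:robust}. Section~\ref{sec:lowest} contains the algorithm for lowest terms. We apply it to non-derivable itemsets in Section~\ref{sec:ndi}, and treat closed itemsets in Section~\ref{sec:closed}. Section~\ref{sec:discussion} discusses the limits of the results.

\section{Related work and motivation}\label{sec:related}

The closest work is~\cite{tmc}, which defines robustness and the order. It compares non-derivable itemsets~\cite{cg} in time $O(|D|2^{|X|})$ per itemset $X$. The factor $|D|$ is harmless for a stored dataset. It is prohibitive when supports are computed without listing the transactions, for example from a join of several tables or from a model with rational probabilities. The same paper proves that testing the robustness of a closed itemset against a threshold is $\NP$-hard. That proof uses an exponentially small $\alpha$ and does not apply to the order.

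The robustness of a closed itemset at $\alpha=1/2$ is Kuznetsov's stability of a formal concept. Computing it is $\shP$-hard~\cite{kuz}, and approximating it within a relative error is also hard~\cite{bk}. A tractable substitute is the margin, that is, the smallest drop in support caused by adding an item. Itemsets with a given minimum margin can be listed efficiently~\cite{bhw}. Buzmakov, Kuznetsov, and Napoli~\cite{bkn} search for the best closed itemsets along a chain of projections. They obtain polynomial time by using the margin and by raising the threshold whenever too many candidates survive. Our result concerns the exact search problem, and places it above the class in which a single robustness value is computed.

Finding the lowest term, or the degree, of a polynomial given by an arithmetic circuit is a problem studied by Allender et al.~\cite{abkm}. For general circuits, the upper bounds that we know of use a $\PP$ oracle~\cite{kp,ks}. Even with randomization, evaluating the polynomial at a few points tells only whether it is zero.

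Our algorithm combines two known ideas. The first is to remove one summand at a time by dividing and differentiating, or equivalently by taking Wronskians. It has been used for sums of products of sparse polynomials~\cite{gkps,kpt}, for bounding orders of vanishing~\cite{ks}, and for depth-four circuits~\cite{dds}. The identity tests of~\cite{gkps,kpt} take polynomial time when the number of distinct factors is bounded, and those of~\cite{dds} depend polynomially on the degree. Robustness polynomials have both many factors and exponential degree. The second idea is to compute with rational generating functions by counting lattice points~\cite{bar,bw,dhh}. This needs a bounded number of factors in each denominator. The two ideas fit together because differentiation turns a long product of binomials into a sum of fractions with one factor each.

Our hardness proof uses a cycle of parity constraints whose twist becomes invisible when any link is removed. This idea is familiar from the construction of Cai, F\"urer, and Immerman~\cite{cfi}.

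\section{Robust itemsets}\label{sec:robust}

In this section we recall the measure and express the order in terms of polynomials.

\subsection{Notation and definitions}

Let $A$ be a set of $K$ items. A dataset $D$ is a finite collection of binary vectors indexed by $A$, called transactions, with repetitions allowed. For an itemset $X\subseteq A$ and $v\in\{0,1\}^{|X|}$, let $\supp(X=v)$ be the number of transactions that equal $v$ on $X$. We call $v$ a \emph{cell}, and the list of these $2^{|X|}$ counts the \emph{contingency table} of $X$. The support $\supp(X)$ is the count of the all-ones cell.

We use four predicates. An itemset $X$ is
\begin{itemize}
\item \emph{closed} ($\sigma_c$) if every proper superset has smaller support;
\item \emph{free} ($\sigma_f$) if every cell with exactly one $0$ has a positive count;
\item \emph{totally shattered} ($\sigma_s$) if every cell has a positive count;
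\item \emph{non-derivable} ($\sigma_n$) if all cells with an odd number of $1$s have positive counts, or all cells with an even number of $1$s do.
\end{itemize}
These descriptions agree with the usual definitions~\cite{tmc}.

Let $D_\alpha$ contain each transaction of $D$ independently with probability $\alpha$. The \emph{robustness} $r(X;\sigma,D,\alpha)$ is the probability that $X$ satisfies $\sigma$ in $D_\alpha$. We write $r(X)$ when the other arguments are clear, and we always put
\[
  x=1-\alpha .
\]
We write $X\preceq_\sigma Y$ if $r(X)\le r(Y)$ for all $\alpha$ in some interval $[\beta,1]$ with $\beta<1$. We write $X\prec_\sigma Y$ if, in addition, $Y\preceq_\sigma X$ fails.

Different cells count disjoint sets of transactions. Hence the probability that all cells of a set $V$ have positive counts in $D_\alpha$ is
\begin{equation}\label{eq:o}
  o(X,V)=\prod_{v\in V}\bigl(1-x^{\supp(X=v)}\bigr).
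\end{equation}
If $V$ and $W$ are the odd and the even cells, then, as in~\cite{tmc},
\begin{equation}\label{eq:ndi}
  1-r(X;\sigma_n)=\bigl(1-o(X,V)\bigr)\bigl(1-o(X,W)\bigr).
\end{equation}

\subsection{The order as a lowest term}

If a nonzero power series $f$ begins with $cx^\nu$, where $c\ne0$, we call $cx^\nu$ its \emph{lowest term} and write $\ord f=\nu$ and $\lc f=c$. For small positive $x$, a polynomial has the sign of its lowest term. Thus, for $f=r(Y)-r(X)$,
\begin{equation}\label{eq:order}
  X\prec_\sigma Y \quad\text{if and only if}\quad f\neq0 \text{ and } \lc f>0,
\end{equation}
and the two itemsets tie exactly when $f=0$.

\begin{example}\label{ex:ndi}
Consider two pairs of items in a dataset with $13$ transactions. Let $X$ have odd counts $1,2$ and even counts $4,6$. Let $Y$ have odd counts $2,3$ and even counts $3,5$. By~\eqref{eq:ndi},
\begin{align*}
1-r(X;\sigma_n)&=(x+x^2-x^3)(x^4+x^6-x^{10})=x^5+x^6+x^8-\cdots,\\
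1-r(Y;\sigma_n)&=(x^2+x^3-x^5)(x^3+x^5-x^{8})=x^5+x^6+x^7-\cdots.
\end{align*}
The first two terms cancel, and $Y\prec_{\sigma_n}X$. The rule for totally shattered itemsets compares the sorted lists $(1,2,4,6)$ and $(2,3,3,5)$, and gives the opposite answer.
\end{example}

The next lemma lets us pass between the order and a fixed sampling rate.

\begin{lemma}\label{lem:transfer}
Let $n=|D|$.
\begin{enumerate}
\item[(a)] If $0<x\le2^{-n-2}$, then $X\prec_\sigma Y$ if and only if $r(X)<r(Y)$ at $\alpha=1-x$.
\item[(b)] Fix $0<\alpha<1$, and let $D'$ consist of $\rho$ copies of every transaction of $D$, where $(1-\alpha)^\rho\le2^{-n-2}$. Then $X\prec_{\sigma_c}Y$ in $D$ if and only if $r(X;\sigma_c,D',\alpha)<r(Y;\sigma_c,D',\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Group the subsamples by the number $j$ of deleted transactions. This gives
\[
 r(Y)-r(X)=(1-x)^n\sum_{j=0}^n\delta_jy^j,\qquad y=\frac{x}{1-x},
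\]
with integers $\delta_j$ satisfying $|\delta_j|\le\binom nj$. If all $\delta_j$ vanish, the itemsets tie for every $x$. Otherwise let $\delta_l$ be the first nonzero one. Since $y\le2^{-n-1}$, the later terms sum to at most $2^ny^{l+1}\le y^l/2$ in absolute value. The difference therefore has the sign of $\delta_l$ throughout the stated range. This proves (a).

Closedness depends only on which transactions have at least one copy in the sample. In $D'$, all copies of a transaction are deleted with probability $(1-\alpha)^\rho$, independently for different transactions. So (b) follows from (a).
\end{proof}

\section{Computing lowest terms}\label{sec:lowest}

In this section we work with formal power series over the rationals. All numbers are written in binary, and running times count bit operations.

\subsection{Short series}

We begin with series whose coefficients count lattice points in a bounded dimension.

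\begin{definition}
A \emph{short series of width $d$} is an expression
\begin{equation}\label{eq:short}
  F=\sum_{i=1}^N\frac{c_i\,x^{a_i}}{\prod_{j=1}^{d_i}(1-x^{s_{ij}})},\qquad 0\le d_i\le d,
\end{equation}
with rational $c_i$, integers $a_i\ge0$, and integers $s_{ij}\ge1$. It is given by the list of these numbers.
\end{definition}

A short series of width $0$ is a sparse polynomial. Let $\theta=x\frac{d}{dx}$, so that $\theta x^n=nx^n$. We have
\[
 \theta\,\frac{x^a}{\prod_j(1-x^{s_j})}
 =\Bigl(a+\sum_j\frac{s_jx^{s_j}}{1-x^{s_j}}\Bigr)\frac{x^a}{\prod_j(1-x^{s_j})}.
\]
Consequently, if $F$ and $G$ have widths $d$ and $d'$, then $F+G$, $FG$, and $\theta F$ can be written in polynomial time as short series of widths $\max(d,d')$, $d+d'$, and $d+1$.

We will use the following theorem.

\begin{theorem}[Barvinok~\cite{bar}]\label{thm:barvinok}
For every fixed $d$ there is a deterministic polynomial-time algorithm that, given rational linear inequalities defining a bounded polytope in $\mathbb R^d$, counts the integer points of the polytope.
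\end{theorem}

The next lemma is a version of standard operations on rational generating functions~\cite{bw,dhh}. We include a proof because our coefficients may have either sign.

\begin{lemma}\label{lem:short}
Fix $d$. Given a short series $F$ of width $d$, we can decide whether $F=0$, and otherwise compute its lowest term, in deterministic polynomial time.
\end{lemma}

\begin{proof}
Write $s_i=(s_{i1},\dots,s_{id_i})$. Expanding the geometric series in~\eqref{eq:short} shows that the coefficient of $x^n$ is
\begin{equation}\label{eq:coeff}
  F_n=\sum_i c_i\,\bigl|\{u\in\mathbb Z_{\ge0}^{d_i} : a_i+u\cdot s_i=n\}\bigr|.
\end{equation}
For an integer $T\ge0$, let $E(T)=\sum_{n\le T}F_n^2$. Squaring~\eqref{eq:coeff} and summing over $n$ gives
\[
  E(T)=\sum_{i,i'}c_ic_{i'}\,
  \bigl|\{(u,u')\in\mathbb Z_{\ge0}^{d_i+d_{i'}} : a_i+u\cdot s_i=a_{i'}+u'\cdot s_{i'}\le T\}\bigr|.
\]
Each of these $N^2$ sets consists of the integer points of a polytope in dimension at most $2d$. The polytope is bounded because all $s_{ij}$ are positive. By Theorem~\ref{thm:barvinok}, we can compute $E(T)$ in time polynomial in the input length and $\log T$.

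Let $Q$ be the product of all denominators in~\eqref{eq:short}, and put $T_0=\max_ia_i+\sum_{i,j}s_{ij}$. Then $QF$ is a polynomial of degree at most $T_0$. Since $Q(0)=1$, a nonzero $F$ satisfies $\ord F=\ord(QF)\le T_0$. Hence $F=0$ if and only if $E(T_0)=0$.

If $F\ne0$, then $\ord F$ is the least $T$ with $E(T)>0$. The function $E$ is nondecreasing, so binary search finds this $T$. Finally, we obtain $\lc F$ from~\eqref{eq:coeff} and Theorem~\ref{thm:barvinok}.
\end{proof}

\subsection{Sums of products}

We cannot apply Lemma~\ref{lem:short} to~\eqref{eq:o} directly, since a product of $m$ binomials may expand into $2^m$ terms. Its logarithmic derivative, however, is short.

\begin{definition}
A \emph{binomial product} is an expression $P=\prod_{j=1}^m(1-x^{s_j})^{e_j}$ with $m\ge0$, integers $s_j\ge1$, and arbitrary integers $e_j$. We define
\[
  \Lambda_P=-\sum_{j=1}^m\frac{e_js_jx^{s_j}}{1-x^{s_j}} .
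\]
\end{definition}

Note that $P(0)=1$, that $\theta P=\Lambda_PP$, and that $\Lambda_P$ is a short series of width $1$. We can now prove the main result of this section.

\begin{theorem}\label{thm:lowest}
Fix $p$ and $d$. There is a deterministic polynomial-time algorithm that, given short series $F_1,\dots,F_p$ of width $d$ and binomial products $P_1,\dots,P_p$, decides whether
\[
  f=\sum_{i=1}^pF_iP_i
\]
is zero, and otherwise computes its lowest term.
\end{theorem}

\begin{proof}
We use induction on $p$, for all $d$ at once. For $p=0$ we have $f=0$. Let $p\ge1$, and apply Lemma~\ref{lem:short} to every $F_i$. If some $F_i$ is zero, we drop that summand and use the induction hypothesis. Otherwise we number the summands so that $F_p$ has the smallest order, and write its lowest term as $\gamma x^\nu$.

Since $P_i(0)=1$, the series $f$ has no term below $x^\nu$, and its coefficient of $x^\nu$ is
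\[
  c_0=\sum_{i:\ \ord F_i=\nu}\lc F_i .
\]
If $c_0\ne0$, we return $c_0x^\nu$.

Assume that $c_0=0$, so that $f=0$ or $\ord f>\nu$. Put $g=F_pP_p$ and
\[
  h=\frac{g\,\theta f-f\,\theta g}{P_p}.
\]
Using $\theta(F_iP_i)=(\theta F_i+\Lambda_{P_i}F_i)P_i$, we obtain $h=\sum_iG_iP_i$, where
\begin{equation}\label{eq:eliminate}
  G_i=F_p\,\theta F_i-F_i\,\theta F_p+F_iF_p\,(\Lambda_{P_i}-\Lambda_{P_p}).
\end{equation}
We have $G_p=0$. The other $G_i$ are short series of width $2d+1$ and can be written down in polynomial time. By the induction hypothesis we can test whether $h=0$, and otherwise find its lowest term.

It remains to recover the answer for $f$. If $f=0$, then $h=0$. Suppose instead that $f$ has lowest term $cx^\mu$, where $\mu>\nu$. The lowest term of $g$ is $\gamma x^\nu$. Therefore $g\,\theta f-f\,\theta g$ has no term below $x^{\mu+\nu}$, and its coefficient of $x^{\mu+\nu}$ is $(\mu-\nu)\gamma c\ne0$. Dividing by $P_p$ does not change the lowest term. Thus $f=0$ if and only if $h=0$, and otherwise
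\[
  \ord f=\ord h-\nu,\qquad \lc f=\frac{\lc h}{\gamma\,(\ord f-\nu)}.
\]

The algorithm does a polynomial amount of work and makes at most one recursive call, on an input of polynomial length. The depth of the recursion is at most the constant $p$, so the total time is polynomial.
\end{proof}

\begin{example}
Let $F_1=1$, $P_1=(1-x^a)(1-x^b)$, $F_2=-1+x^a+x^b$, and $P_2=1$. The constant terms cancel, with $\nu=0$ and $\gamma=-1$. Equation~\eqref{eq:eliminate} gives
\[
  G_1=-\frac{ax^{a+b}}{1-x^a}-\frac{bx^{a+b}}{1-x^b},
\]
whose lowest term is $-(a+b)x^{a+b}$. We recover the lowest term $x^{a+b}$ of $f$ without multiplying out $P_1$.
\end{example}

The theorem also gives an identity test for a class of depth-four circuits with any number of variables and exponential degree. For a vector $u$ of exponents, let $\mathbf x^u$ be the corresponding monomial in $x_1,\dots,x_n$.

\begin{corollary}
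Fix $p$. Consider polynomials
\[
  \sum_{i=1}^p g_i\prod_{j=1}^{m_i}\bigl(\mathbf x^{u_{ij}}\pm\mathbf x^{v_{ij}}\bigr)^{e_{ij}},\qquad u_{ij}\ne v_{ij},\quad e_{ij}\ge1,
\]
where the $g_i$ are sparse polynomials over the rationals and all exponents are in binary. In deterministic polynomial time we can decide whether such a polynomial is zero, and otherwise compute its lexicographically smallest term.
\end{corollary}

\begin{proof}
Choose an integer $\Delta$ of polynomial bit length that exceeds every exponent in the input and the total degree of every summand. Substitute $x_l=x^{\Delta^{n-l}}$. On monomials with all exponents below $\Delta$, this map is injective and turns the lexicographic order into the order by degree. Each binomial becomes $\pm x^a(1\pm x^s)$ with $s\ge1$. Since $1+x^s=(1-x^{2s})(1-x^s)^{-1}$, each summand becomes a sparse polynomial times a binomial product. Apply Theorem~\ref{thm:lowest} with $d=0$.
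\end{proof}

\section{Ordering non-derivable itemsets}\label{sec:ndi}

In this section we apply Theorem~\ref{thm:lowest} to robustness. The argument works for the following class of predicates.

\begin{definition}
For a set $V$ of cells of $X$, let $E_V$ be $1$ if all cells in $V$ have positive counts, and $0$ otherwise. A predicate $\sigma$ has \emph{$q$ parts} if, for each $X$, we can compute in time polynomial in $2^{|X|}$ sets of cells $V_1,\dots,V_q$ and a Boolean function $b$ such that, in every dataset,
\[
  \sigma(X)=b(E_{V_1},\dots,E_{V_q}).
\]
The sets $V_i$ may overlap.
\end{definition}

Freeness and total shattering have one part, and non-derivability has two. Every Boolean combination of these three predicates has at most four.

\subsection{Comparing two itemsets}

\begin{theorem}\label{thm:ndi}
Let $\sigma$ be non-derivability, or any predicate with a fixed number $q$ of parts. Given the contingency tables of $X$ and $Y$, we can decide whether $X\prec_\sigma Y$, $Y\prec_\sigma X$, or the two tie, in deterministic time polynomial in $2^{|X|}+2^{|Y|}$ and $\log|D|$.
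\end{theorem}

\begin{proof}
Write $b$ as a multilinear polynomial $\sum_{I\subseteq\{1,\dots,q\}}c_I\prod_{i\in I}E_{V_i}$ with integer coefficients. Since $E_VE_W=E_{V\cup W}$, taking expectations over $D_\alpha$ gives
\[
  r(X)=\sum_I c_I\; o\Bigl(X,\bigcup_{i\in I}V_i\Bigr).
\]
By~\eqref{eq:o}, each factor $o(X,V)$ is zero if some cell of $V$ has count $0$. Otherwise it is a binomial product with at most $2^{|X|}$ factors and exponents at most $|D|$. The same holds for $Y$. Thus $r(Y)-r(X)$ is a sum of at most $2^{q+1}$ constant multiples of binomial products. The claim follows from Theorem~\ref{thm:lowest} and~\eqref{eq:order}.
\end{proof}

For free and totally shattered itemsets, \cite{tmc} also gives an explicit range of $\alpha$ on which robustness agrees with the order. We can compute such a range for non-derivable itemsets.

\begin{proposition}
Assume that $X\prec_{\sigma_n}Y$, and put $m=\max(2^{|X|},2^{|Y|})$. Let $\delta$ be the difference between the two lowest exponents that occur in $f=r(Y)-r(X)$, with $\delta=\infty$ if $f$ has one term. Then $\delta$ can be computed in time polynomial in $m$ and $\log|D|$, and
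\[
  r(X)<r(Y)\qquad\text{for}\qquad 1-(6\cdot2^m)^{-1/\delta}\le\alpha<1 .
\]
\end{proposition}

\begin{proof}
Let $cx^\nu$ be the lowest term of $f$. We obtain $\delta$ by applying Theorem~\ref{thm:lowest} to $f$ and then to $f-cx^\nu$. If $\delta=\infty$, the inequality is immediate. Otherwise note that, by~\eqref{eq:ndi}, $f$ is a signed sum of at most six products of at most $m$ binomials each. Its coefficients are therefore integers whose absolute values sum to at most $H=6\cdot2^m$, and $c\ge1$. If $x>0$ and $x^\delta\le1/H$, then $f(x)\ge x^\nu\bigl(1-(H-1)x^\delta\bigr)>0$.
\end{proof}

\subsection{Top-$k$ itemsets}

A predicate is \emph{monotonically decreasing} if it passes from an itemset to all of its subsets. Freeness, total shattering, and non-derivability have this property~\cite{tmc,cg}. For such predicates, best-first search turns comparisons into a mining algorithm, and it never meets a large contingency table.

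\begin{corollary}\label{cor:topk}
Let $\sigma$ be a monotonically decreasing predicate with a fixed number of parts, and let $1\le k\le2^K$. Using at most $kK+1$ queries for supports, and time polynomial in $k$, $K$, and $\log|D|$, we can list distinct itemsets $X_1\succeq_\sigma\dots\succeq_\sigma X_k$ such that $X_k\succeq_\sigma Y$ for every unlisted $Y$.
\end{corollary}

\begin{proof}
We maintain a downward closed list, initially empty. A \emph{candidate} is an unlisted itemset all of whose proper subsets are listed. In each of $k$ rounds we append a candidate that is largest under $\preceq_\sigma$.

Every unlisted itemset $Y$ contains a candidate $X$. Whenever $Y$ satisfies $\sigma$ in a subsample, so does $X$, and hence $Y\preceq_\sigma X$. The appended itemset is therefore largest among all unlisted itemsets.

Every nonempty candidate is a listed itemset plus one item, so at most $kK+1$ candidates appear. We query the support of each. A candidate $X$ has $2^{|X|}-1$ listed proper subsets, which gives $2^{|X|}\le k$. Its contingency table follows from the supports of its subsets by inclusion--exclusion. By Theorem~\ref{thm:ndi}, each comparison takes time polynomial in $k$ and $\log|D|$.
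\end{proof}

\section{Ordering closed itemsets}\label{sec:closed}

In this section the predicate is closedness, and the dataset is given explicitly. We show that the ranking of closed itemsets can reproduce the values of an arbitrary counting function.

We use three standard facts.
\begin{itemize}
\item If $f_1$ and $f_2$ are $\shP$ functions, then deciding whether $f_1>f_2$ is in $\PP$~\cite{ffk}.
\item Deciding whether a Boolean circuit $\chi(y)$ accepts more than half of its inputs is $\PP$-complete~\cite{gill}.
\item Deciding whether there is a $u'$ such that a circuit $\chi(u',y)$ accepts for more than half of all $y$ is $\NPPP$-complete~\cite{lgm}.
\end{itemize}

Throughout the section, $\psi(u,y)$ is a Boolean circuit of fan-in two, where $u\in\{0,1\}^h$ and $h\ge1$. Its size $|\psi|$ counts inputs and gates, and
\[
  N(u)=|\{y:\psi(u,y)=1\}| .
\]
Our goal is the following proposition.

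\begin{proposition}\label{prop:embed}
Given $\psi$, we can construct in polynomial time an integer $L$ and a dataset $D$ with $O(|\psi|)$ transactions that has distinct closed itemsets $X_u$, for $u\in\{0,1\}^h$, with the following properties.
\begin{enumerate}
\item[(i)] For all $u$, $u'$, and $\alpha$,
\[
 r(X_u)-r(X_{u'})=4^h\bigl(N(u)-N(u')\bigr)\bigl(\alpha(1-\alpha)\bigr)^L .
\]
\item[(ii)] If $\supp(X)>0$ and $X$ is none of the $X_u$, then $X\prec_{\sigma_c}X_u$ for every $u$.
\item[(iii)] Each $X_u$ has support at least $3|D|/4$, and $u$ and $X_u$ can be computed from each other in polynomial time.
\end{enumerate}
\end{proposition}

A set of deleted transactions will encode a partial assignment of Boolean variables. Small deletions determine the lowest terms of the robustness, whereas $N(u)$ concerns complete assignments. We must therefore make the contribution of all incomplete assignments independent of $u$.

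\subsection{Cancelling incomplete assignments}

A \emph{constraint} consists of a set of variables, called its \emph{scope}, and a condition on their values. The condition need not depend on every variable in the scope. A partial assignment is \emph{admissible} if it satisfies every constraint whose scope is completely assigned.

We first build a system $\Phi$ on variables $\xi_1,\dots,\xi_n$. The variables are a vector $w\in\{0,1\}^h$, a vector $v\in\{0,1\}^h$, the vector $y$, the gates of $\psi(v,y)$, and the gates of a circuit of size $O(h)$ computing the inner product $\langle w,v\rangle$ modulo $2$. We number them so that $w=(\xi_1,\dots,\xi_h)$ and $\xi_n$ is the output of the inner product. The constraints state that every gate has the correct value and that $\psi(v,y)=1$. We pad each scope to exactly three distinct variables.

We have $n\ge3$, $n>h$, and $n=O(|\psi|)$. The solutions of $\Phi$ correspond one-to-one to the triples $(w,v,y)$ with $\psi(v,y)=1$.

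Next we add variables $z_1,\dots,z_n$, with the convention $z_{n+1}=z_1$. We also add two \emph{selector} variables $s_j^0$ and $s_j^1$ for each $j\le h$. For $u\in\{0,1\}^h$, the system $\Phi_u$ has the
\[
  L=2n+h
\]
variables $\xi_i$, $z_i$, and $s_j^{u_j}$. Its constraints are those of $\Phi$ together with $n$ \emph{links}. Link $i$ requires
\[
  z_{i+1}=z_i+\lambda_i\xi_i \pmod 2,\qquad
  \lambda_i=\begin{cases}u_i&\text{if } i\le h,\\ 0&\text{if } h<i<n,\\ 1&\text{if } i=n.\end{cases}
\]
Its scope is $\{z_i,z_{i+1},\xi_i\}$, together with $s_i^{u_i}$ if $i\le h$. Note that every variable of $\Phi_u$ lies in the scope of a link.

\begin{lemma}\label{lem:cancel}
Let $a_j(u)$ be the number of admissible partial assignments of $\Phi_u$ that assign exactly $j$ variables, and let $M=\sum_vN(v)$. Then $a_j(u)$ does not depend on $u$ for $j<L$, and
\[
  a_L(u)=4^h\bigl(M+N(u)\bigr).
\]
\end{lemma}

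\begin{proof}
Identify $s_j^0$ with $s_j^1$ for this proof. The systems $\Phi_u$ then have the same variables and the same scopes, and differ only in the numbers $\lambda_i$.

Fix a proper subset of the variables as the assigned set. Fix also the values of the assigned variables other than the $z_i$. Whether these values violate a constraint of $\Phi$ does not depend on $u$. Call a link active if its scope is completely assigned. Some variable is unassigned, so at least one link is inactive. The active links thus form a forest on the assigned $z_i$, and each prescribes the sum of its two endpoints modulo $2$. If $e$ links are active and $t$ of the $z_i$ are assigned, this system has exactly $2^{t-e}$ solutions, whatever the prescribed sums are. Summing over all choices proves the first claim.

Now consider complete assignments, and fix a solution $(w,v,y)$ of $\Phi$. The links form a cycle. They have two solutions $z$ if $\sum_i\lambda_i\xi_i$ is even, and none otherwise. Modulo $2$,
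\[
  \sum_i\lambda_i\xi_i=\langle w,u\rangle+\langle w,v\rangle=\langle w,u+v\rangle .
\]
This vanishes for all $2^h$ vectors $w$ if $v=u$, and for $2^{h-1}$ of them otherwise. Hence it vanishes for $2^{h-1}(M+N(u))$ solutions of $\Phi$. Each of them has two choices of $z$ and $2^h$ choices of the selector values, which gives the formula.
\end{proof}

\subsection{The dataset}

We now place all systems $\Phi_u$ in a single dataset. We describe an item $a$ by the set $B_a$ of transactions that do \emph{not} contain it. The transactions that contain an itemset $X$ are then
\[
  W(X)=D\setminus\bigcup_{a\in X}B_a .
\]
By the definition of closedness,
\begin{equation}\label{eq:closed}
  X\text{ is closed in }S\subseteq D
  \quad\text{if and only if}\quad
  S\cap B_a\cap W(X)\ne\emptyset\ \text{ for every } a\notin X .
\end{equation}

For every variable $\eta$ among the $\xi_i$, the $z_i$, and all $2h$ selectors, the dataset has two transactions, $[\eta=0]$ and $[\eta=1]$. We call them the \emph{pair} $\Pi(\eta)$. Thus $|D|=4n+4h$. A \emph{block} is either the pair of a variable that is not a selector, or a set $\Pi(s_j^0)\cup\Pi(s_j^1)$. There are three kinds of items.
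\begin{enumerate}
\item For every variable $\eta$ there is an item with $B_a=\Pi(\eta)$.
\item For every block $G$ and every transaction $t$ there is an item with $B_a=G\cup\{t\}$.
\item For every constraint that occurs in some $\Phi_u$, and every violating assignment of its scope, there is an item whose set $B_a$ consists of the transactions spelling out that assignment. If the scope contains $s_j^b$, we also add $\Pi(s_j^{1-b})$ to $B_a$.
\end{enumerate}
Each link has at most two versions, and each scope has three or four variables. The number of items is therefore polynomial.

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
Let $W_u$ be the union of the $L$ pairs of the variables of $\Phi_u$, and define
\[
  X_u=\{a: B_a\cap W_u=\emptyset\}.
\]
This itemset contains the items of the first kind for the unused selectors $s_j^{1-u_j}$. Hence $W(X_u)=W_u$, and $X_u$ is closed by~\eqref{eq:closed}. Its support is $4n+2h\ge3|D|/4$, and $W_u$ determines $u$. This proves (iii).

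We now list the nonempty sets $B_a\cap W_u$. Items of the first kind give the $L$ pairs of $\Phi_u$. Items of the second kind give supersets of these pairs. An item of the third kind whose scope contains an unused selector $s_j^{1-u_j}$ gives a superset of the pair $\Pi(s_j^{u_j})$. The remaining items of the third kind give exactly the violating assignments of the constraints of $\Phi_u$.

Let $R=W_u\setminus D_\alpha$ be the deleted part of $W_u$. By~\eqref{eq:closed}, $X_u$ stays closed if and only if $R$ contains none of the listed sets. Containing no pair means that $R$ is a partial assignment. Containing no violating assignment then means that it is admissible. Since $|W_u|=2L$,
\[
  r(X_u)=\sum_{j=0}^La_j(u)\,x^j(1-x)^{2L-j}.
\]
Lemma~\ref{lem:cancel} now gives (i).

To prove (ii), observe that each listed set either contains one of the $L$ pairs or has at least three elements. The union bound gives
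\begin{equation}\label{eq:lower}
  r(X_u)\ge1-Lx^2-Kx^3,
\end{equation}
where $K$ is the number of items.

Let $X$ be as in (ii), and put $W=W(X)\ne\emptyset$. If $B_a\cap W=\emptyset$ for some $a\notin X$, then $r(X)=0$. If $|B_a\cap W|=1$ for some $a$, then $a\notin X$ and $r(X)\le1-x$. In both cases~\eqref{eq:lower} shows that $X\prec_{\sigma_c}X_u$.

We may thus assume that $X=\{a:B_a\cap W=\emptyset\}$ and that no set $B_a\cap W$ is a singleton. By the items of the first kind, $W$ is a union of pairs. By the items of the second kind, applied with some $t\in W$, it meets every block. Hence $W\supseteq W_{u'}$ for some $u'$. Equality would give $X=X_{u'}$, so $W$ contains at least $L+1$ pairs. For $X$ to stay closed, each of these disjoint pairs must keep a transaction. Therefore
\[
  r(X)\le(1-x^2)^{L+1}=1-(L+1)x^2+O(x^4).
\]
For all sufficiently small $x>0$ this is below the bound in~\eqref{eq:lower}, which proves (ii).
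\end{proof}

\subsection{Complexity of the ranking}

The itemset $A$ of all items is closed in every subsample, even when its support is $0$. We exclude this trivial winner by requiring nonzero support.

\begin{theorem}\label{thm:closed}
Rank itemsets either by $\prec_{\sigma_c}$, or by the robustness of closedness at a fixed rational $\alpha$ with $0<\alpha<1$. Under polynomial-time many-one reductions:
\begin{enumerate}
\item[(a)] Given $D$, $X$, and $Y$, deciding whether $Y$ is ranked strictly above $X$ is $\PP$-complete.
\item[(b)] Given $D$ and $X$, deciding whether some itemset of nonzero support is ranked strictly above $X$ is $\NPPP$-complete.
\end{enumerate}
Both problems remain hard when all itemsets involved must be closed and have support at least $3|D|/4$.
\end{theorem}

\begin{proof}
We first show membership. For $x=a/b$, with integers $0<a<b$ in binary,
\[
  b^{|D|}\,r(X)=\sum_{S\subseteq D:\ X\text{ closed in }S}(b-a)^{|S|}a^{|D|-|S|}
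\]
is a $\shP$ function of $D$, $X$, $a$, and $b$. Comparing two such values is in $\PP$. By Lemma~\ref{lem:transfer}(a), the choice $x=2^{-|D|-2}$ covers the order $\prec_{\sigma_c}$. For (b) we guess an itemset, check its support, and make one comparison.

We next prove hardness for $\prec_{\sigma_c}$. Let $\chi(u',y)$ be a circuit with $y\in\{0,1\}^\ell$ and $\ell\ge1$. Define $\psi$ with first argument $u=(u_1,u')$ and a second argument of $\ell+1$ bits. If $u_1=0$, then $\psi$ accepts when its second argument, read as an integer, is at most $2^\ell$. If $u_1=1$, then $\psi$ ignores the last bit and evaluates $\chi$. Thus
\begin{equation}\label{eq:values}
  N(0,u')=2^\ell+1,\qquad N(1,u')=2\,|\{y:\chi(u',y)=1\}| .
\end{equation}
The two values are never equal. The second is larger exactly when $\chi(u',y)$ accepts for more than half of all $y$.

Apply Proposition~\ref{prop:embed}. For (a), let $u'$ be empty. By (i), $X_0\prec_{\sigma_c}X_1$ if and only if $\chi$ accepts a majority of its inputs. For (b), take $X=X_{(0,\dots,0)}$. By (ii), only another $X_u$ can outrank $X$ among the itemsets of nonzero support. By (i), one does so if and only if some $u'$ makes $\chi$ accept a majority. The statement about supports follows from (iii).

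For a fixed $\alpha$, replace each transaction by $O(|D|)$ copies as in Lemma~\ref{lem:transfer}(b). The ranking at $\alpha$ in the new dataset is the order $\prec_{\sigma_c}$ of the old one. Closed itemsets and relative supports are unchanged.
\end{proof}

The case $\alpha=1/2$ gives the complexity of comparing concepts by stability and of searching for a more stable concept. Our last result shows that, for the parameter-free order, it does not help to accept an itemset far from the top of the ranking.

\begin{corollary}\label{cor:approx}
There is a constant $c>0$ for which the following task is $\NPPP$-hard: given a nonempty dataset $D$, output an itemset of nonzero support that is strictly outranked, under $\prec_{\sigma_c}$, by fewer than $2^{c|D|}$ itemsets of nonzero support.
\end{corollary}

\begin{proof}
Take the circuit $\psi$ from the previous proof, and append $e=|\psi|$ unused bits to $u$. The dataset of Proposition~\ref{prop:embed} then has $O(e)$ transactions, so $2^{c|D|}\le2^e$ for a suitable absolute constant $c$. At least $2^e$ vectors $u$ maximize $N$. By (i) and (ii), their itemsets strictly outrank every other itemset of nonzero support. Any valid output is therefore an $X_u$ for which $N(u)$ is largest. By~\eqref{eq:values}, the first bit of $u$ tells whether some $u'$ makes $\chi$ accept a majority.
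\end{proof}

\section{Discussion}\label{sec:discussion}

Cancellation is the obstacle for both predicates. For non-derivable itemsets it takes place among six products, and five elimination steps remove it. For closed itemsets it can leave a single term whose coefficient is a difference of arbitrary counting functions.

The construction also shows a limit of the estimate in~\cite{tmc}. With minimum support $\tau$, that estimate guarantees the coefficients of $x^j$ for $j\le\supp(X)-\tau$. The itemsets $X_u$ have support $2L$, and their polynomials agree below degree $L$. The guaranteed coefficients cannot separate them until $\tau$ drops to half of their support. These are worst-case datasets, and the estimate may well be accurate on typical data.

The positive results have three limits. First, the polynomial in Theorem~\ref{thm:ndi} has high degree. For non-derivable itemsets the width can reach $31$, so the polytopes can have dimension $62$. We have not implemented the algorithm, and expanding the polynomial remains the sensible method for a stored dataset. Second, Theorem~\ref{thm:lowest} needs a fixed number of products, and its factors must be binomials with coefficients $\pm1$. We have neither an algorithm nor a hardness proof when these assumptions are dropped. Third, Theorem~\ref{thm:ndi} concerns the parameter-free order. We do not know whether two non-derivable itemsets can be compared exactly at an arbitrary given $\alpha$ in time polylogarithmic in $|D|$.

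\section{Summary}

We have determined the complexity of the parameter-free robustness order in the two cases left open by Tatti, Moerchen, and Calders. Given their supports, non-derivable itemsets can be ranked exactly in time polynomial in the size of their contingency tables and in $\log|D|$. The reason is that the lowest term of a sum of a fixed number of binomial products can be found without expanding it. For closed itemsets, a comparison is $\PP$-complete and the search for a better itemset of nonzero support is $\NPPP$-complete, both for the order and at every fixed rational sampling rate in $(0,1)$. A low-degree algorithm for non-derivable itemsets is the most useful next step.

\begin{thebibliography}{99}

\bibitem{ais} R. Agrawal, T. Imieli\'nski, and A. Swami. Mining association rules between sets of items in large databases. In \emph{Proc. SIGMOD}, 1993.

\bibitem{abkm} E. Allender, P. B\"urgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen. On the complexity of numerical analysis. \emph{SIAM Journal on Computing} 38(5), 2009.

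\bibitem{bk} M. A. Babin and S. O. Kuznetsov. Approximating concept stability. In \emph{Proc. ICFCA}, 2012.

\bibitem{bar} A. I. Barvinok. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. \emph{Mathematics of Operations Research} 19(4), 1994.

\bibitem{bw} A. Barvinok and K. Woods. Short rational generating functions for lattice point problems. \emph{Journal of the American Mathematical Society} 16(4), 2003.

\bibitem{bhw} M. Boley, T. Horv\'ath, and S. Wrobel. Efficient discovery of interesting patterns based on strong closedness. \emph{Statistical Analysis and Data Mining} 2, 2009.

\bibitem{bkn} A. Buzmakov, S. O. Kuznetsov, and A. Napoli. Mining best closed itemsets for projection-antimonotonic constraints in polynomial time. arXiv:1703.09513, 2017.

\bibitem{cfi} J.-Y. Cai, M. F\"urer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12(4), 1992.

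\bibitem{cg} T. Calders and B. Goethals. Non-derivable itemset mining. \emph{Data Mining and Knowledge Discovery} 14(1), 2007.

\bibitem{dhh} J. A. De Loera, D. Haws, R. Hemmecke, P. Huggins, B. Sturmfels, and R. Yoshida. Short rational functions for toric algebra and applications. \emph{Journal of Symbolic Computation} 38(2), 2004.

\bibitem{dds} P. Dutta, P. Dwivedi, and N. Saxena. Deterministic identity testing paradigms for bounded top-fanin depth-4 circuits. In \emph{Proc. CCC}, 2021.

\bibitem{ffk} S. Fenner, L. Fortnow, and S. Kurtz. Gap-definable counting classes. \emph{Journal of Computer and System Sciences} 48(1), 1994.

\bibitem{gill} J. Gill. Computational complexity of probabilistic Turing machines. \emph{SIAM Journal on Computing} 6(4), 1977.

\bibitem{gkps} B. Grenet, P. Koiran, N. Portier, and Y. Strozecki. The limited power of powering: polynomial identity testing and a depth-four lower bound for the permanent. In \emph{Proc. FSTTCS}, 2011.

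\bibitem{ks} N. Kayal and C. Saha. On the sum of square roots of polynomials and related problems. \emph{ACM Transactions on Computation Theory} 4(4), 2012.

\bibitem{kp} P. Koiran and S. Perifel. The complexity of two problems on arithmetic circuits. \emph{Theoretical Computer Science} 389, 2007.

\bibitem{kpt} P. Koiran, N. Portier, and S. Tavenas. A Wronskian approach to the real $\tau$-conjecture. \emph{Journal of Symbolic Computation} 68, 2015.

\bibitem{kuz} S. O. Kuznetsov. On stability of a formal concept. \emph{Annals of Mathematics and Artificial Intelligence} 49, 2007.

\bibitem{lgm} M. L. Littman, J. Goldsmith, and M. Mundhenk. The computational complexity of probabilistic planning. \emph{Journal of Artificial Intelligence Research} 9, 1998.

\bibitem{tmc} N. Tatti, F. Moerchen, and T. Calders. Finding robust itemsets under subsampling. \emph{ACM Transactions on Database Systems} 39(3), Article 20, 2014. arXiv:1902.06743.

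\end{thebibliography}

\end{document}
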